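# On the Parallel Complexity of Physarum Dynamics on Networks and of Matrix Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel time needed to compute the state of the directed Physarum dynamics on a network, and find that it is governed by the number of digits requested. Consider a feasible instance of size $N$ whose integer lengths, total demand and initial mass are polynomially bounded. We show that $k\le N$ binary digits of the state, at any time, can be computed by a randomized circuit of polynomial size and depth $O((k+\log N)\log N)$. Conversely, a shortest path instance can evaluate any Boolean circuit of size $S$ and depth $d$ by time $O(d+\log S)$, and the answer appears within the first $O(d+\log S)$ digits. So the upper bound cannot be improved by more than a logarithmic factor without a general way of making circuits shallower. Both results extend to matrix scaling. In particular, scaling a nonnegative matrix to feasible marginals is in RNC for inverse quasi-polynomial accuracy, while the doubly stochastic scaling of a 0/1 matrix is P-hard for inverse exponential accuracy.

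**Contents.** 1. Introduction · 2. Technical Overview · 3. Preliminaries · 4. Physarum as a Network of Diodes · 5. The Parallel Algorithm · 6. Evaluating Circuits

## 1. Introduction

The slime mold *Physarum polycephalum* finds short paths in a maze by thickening some of its tubes and abandoning others [NYT00]. A directed model of this behavior solves transshipment problems and, more generally, linear programs with positive costs [IJNT11, JZ12]. Straszak and Vishnoi [SV16] proved that its trajectories exist and converge from every positive starting point. They also showed that feasible trajectories are paths of entropy-regularized optima, and that polynomially many Euler steps approximate the optimum when the costs and subdeterminants are polynomially bounded.

Behind that work lies the question of what kind of computer the dynamics is. All tubes adapt at once, so the natural comparison is with parallel computation. One Euler step is a linear system and has a fast parallel algorithm. So does the optimization problem, on a network with small integer data [KUW86]. Neither fact says anything about the trajectory in between, and two questions remain.

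1. Can the state at time $t$ be found without going through the earlier states one after another?
2. Can the dynamics carry out an inherently sequential computation, even when the problem it is solving is easy?

We answer both questions positively for networks. Which answer applies depends on the accuracy with which the state is observed.

**The Physarum Dynamics on a Network.** Let $G$ be a directed graph with $m$ vertices and $n$ edges. Its incidence matrix $A$ has, in the column of $e=(u,v)$, a $+1$ in row $u$ and a $-1$ in row $v$. Given lengths $c\in\mathbb Z^n_{>0}$ and demands $b\in\mathbb Q^m$, consider

$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{1}$$

We always assume that (1) is feasible. For $x>0$ let $W=\mathrm{Diag}(x_e/c_e)$, let $p$ solve $AWA^\top p=b$, and let $q=WA^\top p$ be the resulting electrical flow. The dynamics is

$$\dot x=q-x,\qquad x(0)=s>0. \tag{2}$$

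The start $s$ need not be feasible. By [SV16, Theorem 1.1], (2) has a unique positive solution for all $t\ge0$.

**Our Contributions.** Our first result answers question 1. The time $t$ is written in binary.

**Theorem 1.1 (Parallel Prediction).** *Suppose that (1) is feasible and that $s>0$ and $t\ge0$ are rational. Let $N$ bound the encoding length of $(G,b,c,s,t)$ and the numbers $\|c\|_\infty$, $\|b\|_1$, $\|s\|_1$ and $k$. Then every coordinate of $x(t)$ can be computed to within $2^{-k}$ by a randomized circuit of size $N^{O(1)}$ and depth $O((k+\log N)\log N)$.*

One might expect Newton's method to improve the dependence on $k$ to $\log k$. The next result shows that this is impossible unless all of P can be parallelized. It concerns *layered circuits*, a normal form that increases the depth of a Boolean circuit by only a constant factor (see Section 3).

**Theorem 1.2 (Physarum Evaluates Circuits).** *Given a layered circuit with $S$ gates and depth $d$, one can construct in logarithmic space*

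- *a shortest path instance on an acyclic graph with $O(S)$ edges and lengths $S^{O(1)}$,*
- *an edge $e^\star$, and integers $t,k=O(d+\log S)$,*

*such that the solution of (2) with $s=\mathbf 1$ has $x_{e^\star}(t)\ge4\cdot2^{-k}$ if the circuit outputs true, and $x_{e^\star}(t)\le2^{-k}$ otherwise.*

In these instances the shortest path has three edges and is known in advance. The computation takes place in the tubes that are dying out.

Our arguments use only the entropic form of the trajectory, so they also apply to matrix scaling. A *scaling* of a nonnegative matrix $B$ is a matrix $X_{ij}=\alpha_iB_{ij}\beta_j$ with positive factors $\alpha,\beta$. Its *error* with respect to row sums $r$ and column sums $r'$ is $\|X\mathbf 1-r\|_1+\|X^\top\mathbf 1-r'\|_1$.

**Theorem 1.3 (Matrix Scaling).**

1. *Let $B,r,r'$ be nonnegative and rational, and suppose that some nonnegative matrix with support contained in that of $B$ has marginals $r,r'$. Let $N$ bound the encoding length, $\|r\|_1$ and $k$. Then the factors of a scaling with error at most $2^{-k}$ can be computed by a randomized circuit of size $N^{O(1)}$ and depth $O((k+\log N)\log N)$.*
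2. *Given a layered circuit with $S$ gates and depth $d$, one can construct in logarithmic space a 0/1 matrix that has a doubly stochastic scaling $X$, a position $e^\star$, and an integer $k=O(d+\log S)$. They satisfy $X_{e^\star}\ge4\cdot2^{-k}$ if the circuit outputs true, and $X_{e^\star}\le2^{-k}$ otherwise.*

The feasibility assumption in part 1 is necessary for scalings of arbitrarily small error to exist. Nothing is assumed about the size of the scaling factors.

**Corollary 1.4 (Digits and Depth).** *Consider the tasks of Theorem 1.1 and Theorem 1.3(1).*

1. *For $k=(\log N)^{O(1)}$, both are in RNC.*
2. *For general $k\le N$, both are solvable in polynomial time and are P-hard. For every fixed $\gamma>0$, doubly stochastic scaling of $M\times M$ 0/1 matrices is P-hard already for $k\le M^\gamma$.*
3. *Suppose that either task has deterministic circuits of polynomial size and depth $D(N,k)$, with $D$ nondecreasing. Then every single-output Boolean circuit of size $S$ and depth $d$ is equivalent to one of size $S^{O(1)}$ and depth $D(S^{O(1)},O(d+\log S))+O(\log S)$.*

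A factor of $\log N$ separates the two bounds. The algorithm is not work-efficient, and we do not know whether Theorem 1.1 extends to all unimodular matrices. Randomness is used only to find minimum-weight bipartite perfect matchings with polynomially bounded weights, and any deterministic parallel algorithm for that problem can be substituted.

**Related Work.** The analyses in [SV16, Bon16, BBKKM19] bound the time, or the number of successive steps, that Physarum needs to approach an optimum. They do not consider parallel depth.

Matrix scaling can be done in time polynomial in $\log(1/\varepsilon)$ [KK96]. The standard analyses of alternate row and column normalization give a number of rounds polynomial in $1/\varepsilon$. The second-order methods of [CMTV17, ALOW17] use polynomially many rounds in the worst case, through either the dimension or the logarithm of the scaling factors. Linial, Samorodnitsky and Wigderson [LSW00] showed that scaling to inverse polynomial accuracy decides bipartite perfect matching. Our algorithm is a reduction in the opposite direction, to weighted matching. To our knowledge, neither part of Theorem 1.3 was known.

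The closest precedent is maximum flow, which is P-complete [GSS82] and has RNC approximation schemes [SS91]. There the hardness comes from long numbers in the input, and unary instances are in RNC [KUW86]. Our hard instances contain no long numbers. We borrow from [GSS82] the idea of ordering gates by geometrically decreasing amounts of flow. The gates themselves are those of classical diode logic. Our algorithm uses the piecewise linear approximation familiar from convex-cost flows [HS90], and its analysis uses the theory of monotone networks [Min60].

## 2. Technical Overview

Integrating (2) once shows that $x(t)$ is the current in a network of *diodes*: the current in each edge is an exponential function of the potential drop along it. A matrix scaling is the same object on a bipartite graph. In both problems we seek potentials for which the currents meet given demands.

Suppose that the present potentials miss the demands by $\delta$. The correction is then a flow of size at most $\delta$. After discretizing it in units of $\delta/N^4$ we have a convex-cost flow problem with small capacities. Matching algorithms solve such a problem in parallel only if the costs are small integers too, so they determine potentials only to inverse polynomial accuracy. That is useless on an edge whose current is exponentially larger than $\delta$.

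We therefore contract the *heavy* edges, those with current at least $N^6\delta$, and solve the flow problem on the rest. The remaining imbalance can be routed inside the contracted clusters, where it is tiny compared with the currents. One electrical flow removes it. The key lemma of [SV16] shows that this step changes every potential drop only slightly, including those of very thin edges. A round thus has depth $O(\log^2N)$ and gains $\log N$ digits.

For the lower bound, take a vertex fed by two diodes and drained by a very long edge. The current in a long edge hardly depends on its potential drop, so the vertex settles at the larger of the two input potentials, up to a known offset and a bounded error. This is an OR gate. Reversing the edges gives an AND gate.

These gates do not amplify, and each of them disturbs its own inputs. We let the currents fall by a constant factor from each layer to the next. A maximum principle then shows that each layer adds only a constant to the error in the potentials. A signal of size $O(d)$ therefore survives $d$ layers, and the last layer carries current $2^{-O(d+\log S)}$. The large reference potentials that the gates need are supplied by the shortest path in the case of Physarum, and by a Hessenberg block in the case of 0/1 matrices.

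**Organization of the Paper.** Section 3 collects standard facts. Section 4 describes the trajectory as a diode network. Section 5 proves the upper bounds, and Section 6 proves the lower bounds and Corollary 1.4.

## 3. Preliminaries

**Notation.** For $w\in\mathbb R^n_{>0}$ and potentials $y\in\mathbb R^m$, define

$$w[y]_e=w_e\exp\left(\frac{y_u-y_v}{c_e}\right),\qquad e=(u,v).$$

Then $(w[y])[z]=w[y+z]$. The *residual* of $x$ is $\|Ax-b\|_1$. We assume throughout that $N\ge100$ and $m,n\le N$.

**Flows.** Every $f\in\mathbb R^n$ satisfies $\|Af\|_1\le2\|f\|_1$. Orient each edge in the support of $f$ according to the sign of $f_e$, and call $f$ *acyclic* if no directed cycle results. Path decomposition gives

$$\|f\|_\infty\le\tfrac12\|Af\|_1\qquad\text{for acyclic }f. \tag{3}$$

Cancelling cycles makes any flow acyclic. It preserves $Af$ and moves every entry toward zero.

**Fact 3.1.** *Let $x>0$ and $W=\mathrm{Diag}(x_e/c_e)$. If $AWA^\top p=Af$ and $\pi=A^\top p$, then*

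$$\sum_e\frac{x_e}{c_e}\pi_e^2\le\sum_e\frac{c_e}{x_e}f_e^2\qquad\text{and}\qquad\|\pi\|_\infty\le\sum_e\frac{c_e}{x_e}|f_e|.$$

The first inequality is Thomson's principle. The second follows by linearity from [SV16, Lemma 5.2]. For a graph, that lemma says that a unit current between the ends of $e$ creates no potential drop larger than $c_e/x_e$.

**Parallel Computation.** Circuits have bounded fan-in, and those we construct are uniform. A randomized circuit may fail with probability $2^{-N}$.

On rational inputs of encoding length $N^{O(1)}$, the following have polynomial size and depth $O(\log^2N)$: iterated arithmetic, sorting, linear systems, connected components, and shortest paths with polynomially bounded integer lengths and no negative cycles (see [Coo85, GHR95]). By summing power series, the same holds for $N^{O(1)}$ digits of a logarithm, or of $e^z$ with $|z|\le N^{O(1)}$.

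**Fact 3.2.** *Consider a feasible integer flow problem in which every edge flow and every net outflow is restricted to an interval, and every edge has a convex cost. Suppose that the size of the graph, the endpoints of the intervals and the marginal costs are integers of magnitude $N^{O(1)}$. Then an optimal flow can be found by a randomized circuit of polynomial size and depth $O(\log^2N)$.*

*Proof.* Loops can be optimized separately. Fix the net outflows by joining all vertices to a new one. Shift the lower bounds to zero, and split each edge into unit edges priced at its marginal costs.

Now assign each unit edge to its tail if it is used, and to its head otherwise. A vertex must receive exactly its net outflow plus its in-degree many edges. After making that many copies of the vertex, we have a minimum-weight bipartite perfect matching problem with small weights. This problem is in $\mathrm{RNC}^2$ [MVV87]. Taking the best of $2N$ independent runs reduces the failure probability to $2^{-2N}$. ∎

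**Layered Circuits.** A layered circuit has layers $0,\dots,d$, where layer $0$ consists of the constants $\mathsf T$ and $\mathsf F$. Odd layers consist of OR gates, and the other layers of AND gates. Every gate reads one or two distinct nodes of the preceding layer and is read by at most two gates. One gate of the last layer is the output. Evaluating such circuits is P-complete under logarithmic-space reductions [GHR95].

Any Boolean circuit of size $S$ and depth $d$ can be brought to this form with size $S^{O(1)}$ and depth $O(d)$. To do so, bound the fan-out as in [HKP84], carry each value together with its negation, and pad with one-input gates. The input bits then only determine whether each gate of the first layer reads $\mathsf T$ or $\mathsf F$.

## 4. Physarum as a Network of Diodes

The first two lemmas are standard. Lemma 4.1 expresses the entropy interpretation of [SV16] for an arbitrary start; compare [IJNT11].

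**Lemma 4.1.** *For every $t\ge0$ there are potentials $y(t)$ such that*

$$x(t)=(e^{-t}s)[y(t)]\qquad\text{and}\qquad Ax(t)=b_t:=e^{-t}As+(1-e^{-t})b.$$

*Proof.* We have $\frac{d}{dt}\ln x_e=(p_u-p_v)/c_e-1$ and $A\dot x=b-Ax$. Integrate both equations, and put $y(t)=\int_0^tp$. ∎

**Lemma 4.2 (Comparison).** *If $x=w[y]$ and $x'=w[y']$, then $\|x-x'\|_\infty\le\frac12\|Ax-Ax'\|_1$.*

*Proof.* Let $z=y-y'$. For $e=(u,v)$, the difference $x_e-x'_e$ has the sign of $z_u-z_v$. So $x-x'$ is acyclic and (3) applies. ∎

The next lemma reduces all times to polynomially bounded ones.

**Lemma 4.3.** *Under the assumptions of Theorem 1.1, let $T=N^4$. Then $\|x(t)-x(T)\|_\infty\le2^{-N-2}$ for all $t\ge T$.*

*Proof.* Let $x^\star$ be optimal for (1). It is acyclic, so $\|x^\star\|_\infty\le N$. By total unimodularity there is an integral optimal dual solution $\phi$. The slacks $c_e-\phi_u+\phi_v$ are nonnegative integers and vanish on the support of $x^\star$.

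Put $\gamma=2^{-2N}$ and $\hat x=e^{-T}s+(1-e^{-T})x^\star$. Suppose that an edge with positive slack has $x_e(T)-\hat x_e\ge\gamma$. The circulation $x(T)-\hat x$ is a sum of at most $n$ cycle flows that agree with it in sign. So some cycle through $e$ has value at least $\gamma/N$.

Its forward edges have $x(T)\ge\gamma/N$. Its backward edges have $x(T)\le\hat x\le N$. They also have $\hat x\ge\gamma/N>Ne^{-T}$, so they lie in the support of $x^\star$ and have slack zero. Hence the forward length of the cycle exceeds its backward length by at least $1$.

The potential drops $c_e(T+\ln(x_e(T)/s_e))$, taken with signs, sum to zero around the cycle. Since $2^{-N}\le s_e\le N$, this gives

$$T\le N^2\ln(N^22^{2N})\le2N^3,$$

a contradiction. Therefore $x_e(T)\le2\gamma$ on all edges with positive slack.

Now let $x'=(e^{-t}s)[y(T)+(t-T)\phi]$. It equals $x(T)$ on edges with slack zero and lies between $0$ and $x(T)$ on the others. Thus $\|x'-x(T)\|_\infty\le2\gamma$ and $\|Ax'-b_t\|_1\le4N\gamma+3Ne^{-T}$. Lemma 4.2 gives $\|x(t)-x(T)\|_\infty\le3N\gamma\le2^{-N-2}$. ∎

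## 5. The Parallel Algorithm

Both upper bounds follow from the next theorem.

**Theorem 5.1.** *Let $w>0$ and $b$ be rational, with $b=Ax^\circ$ for some $x^\circ\ge0$. Let $N$ bound the encoding length of $(G,b,c,w)$ and the numbers $\|c\|_\infty$, $\|b\|_1$, $\|w\|_1$ and $k$. Then a randomized circuit of size $N^{O(1)}$ and depth $O((k+\log N)\log N)$ computes $y$ with $\|y\|_\infty\le4N^3$ such that $w[y]$ has residual at most $2^{-k}$.*

One round of the algorithm is described by the following lemma.

**Lemma 5.2 (Residual Drop).** *In the setting of Theorem 5.1, let $x>0$ and $\delta>0$ be rational with encoding length $N^{O(1)}$, and suppose that $x$ has residual at most $\delta$. Then a randomized circuit of polynomial size and depth $O(\log^2N)$ computes $z$ such that $x[z]$ has residual at most $12\delta/N^2$. It fails with probability at most $2^{-2N}$.*

We first deduce the theorems from this lemma.

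### 5.1. Proofs of the Upper Bounds

*Proof of Theorem 5.1 assuming Lemma 5.2.* Let $\xi=2^{-3N}$. We maintain potentials $y\in[0,4N^3]^m$ that are multiples of $\xi$, together with a bound $\delta$ on the residual of $w[y]$. Initially $y=0$ and $\delta=3N$. Comparing $w[y]$ with $w$ by Lemma 4.2 shows that $\|w[y]\|_\infty\le4N$. While $\delta>2^{-k}$ we perform three steps.

*Step 1.* Compute a rational $x$ with $|\ln(x_e/w[y]_e)|\le\xi$ for all $e$. Its residual is at most $2\delta$. Its encoding length is bounded by one polynomial in $N$, the same in all rounds.

*Step 2.* Use Lemma 5.2 to find $z$ such that $x[z]$ has residual at most $24\delta/N^2$. Lemma 4.2 gives $\|x[z]\|_\infty\le11N$. Round $y+z$ to multiples of $\xi$, obtaining $y'$. Then $\|w[y']-x[z]\|_\infty\le50N\xi$, and in particular $\|w[y']\|_\infty\le12N$.

*Step 3.* Sort the entries of $y'$. Shrink every gap larger than $4N^2$ between consecutive entries to exactly $4N^2$, and shift the minimum to zero. The result lies in $[0,4N^3]^m$ and is the new $y$.

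Step 3 affects only edges that span a shrunken gap. Such an edge cannot go from the higher potential to the lower one, since its current would be at least $2^{-N}e^{4N}>12N$. So its current is at most $Ne^{-4N}\le\xi$, both before and after the step.

As $\delta>2^{-N}$, the new residual is at most

$$24\delta/N^2+102N^2\xi\le\delta/N.$$

We replace $\delta$ by $\delta/N$. There are $O(1+k/\log N)$ rounds, each of depth $O(\log^2N)$. A union bound controls the failure probability. ∎

*Proof of Theorem 1.1.* By Lemma 4.3 we may assume $t\le N^4$, at the cost of an error $2^{-k}/4$.

Electrical flows are acyclic, so $\|q\|_\infty\le N/2$. Comparing $x(t)$ with $e^{-t}s$ gives $\|x(t)\|_\infty\le3N/2$. Hence $\|\dot x\|_\infty\le2N$ at all times. Choose a rational $\vartheta\in(0,1]$ of polynomial encoding length such that $t'=-\ln\vartheta$ is within $2^{-k}/(8N)$ of $t$. Replacing $t$ by $t'$ costs another $2^{-k}/4$.

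The weights $w=\vartheta s$ and the demands $b_{t'}$ are rational, and $b_{t'}=Ax(t')$. Apply Theorem 5.1 to them, with $k+1$ digits and with $N^{O(1)}$ in place of $N$. By Lemmas 4.1 and 4.2, $\|w[y]-x(t')\|_\infty\le2^{-k}/4$. Finally, evaluate $w[y]$ to within $2^{-k}/4$. ∎

*Proof of Theorem 1.3(1).* Take an edge of length $1$ from row $i$ to column $j$ whenever $B_{ij}>0$. Let $w$ be $B$ divided by the sum of its entries, and let $b=(r,-r')$. The vectors $w[y]$ are exactly the scalings of $B$, and the residual is the error. Apply Theorem 5.1 with $k+1$ digits and with $N^{O(1)}$ in place of $N$. Then evaluate the factors with relative error $2^{-3N}$. ∎

### 5.2. Proof of the Residual Drop

Let $r=b-Ax$, and put

$$\eta=\delta/N^4,\qquad\Lambda=N^6\delta,\qquad\sigma=N^{-11},$$

so that $\sigma\Lambda=\eta/N$. Call an edge *heavy* if $x_e\ge\Lambda$, and *light* otherwise. A *cluster* is a connected component of the undirected graph formed by the heavy edges, possibly a single vertex. Let $K$ be the matrix that sums a vector over each cluster. Then $KA$ is the incidence matrix of the graph with the clusters contracted, and its heavy columns are zero.

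**Lemma 5.3 (Flow Step).** *Within the resources of Lemma 5.2, one can compute potentials $z$ that are constant on clusters, and a rational vector $\bar x>0$, such that*

1. *$\bar x_e=x[z]_e=x_e$ on heavy edges, and $|\ln(\bar x_e/x[z]_e)|\le\sigma$ on light edges;*
2. *$\|\bar x-x\|_\infty\le\delta$;*
3. *$\|K(b-A\bar x)\|_1\le2\delta/N^2$.*

*Proof.* For a light edge let $\ell_e=\min(N^4,\lfloor x_e/\eta\rfloor)$. For each integer $j$ with $-\ell_e\le j<N^4$, compute a multiple $\psi_e(j)$ of $\sigma$ that is within $\sigma$ of

$$c_e\ln\frac{x_e+\eta(j+\frac12)}{x_e}. \tag{4}$$

The numerator lies in $[\eta/2,2\Lambda]$. So consecutive values of (4) differ by at least $N^{-10}/2$, and each has absolute value at least $N^{-10}/4$. It follows that $\psi_e$ is increasing and that $\psi_e(j)$ has the sign of $j+\frac12$.

Define $\Psi_e(0)=0$ and $\Psi_e(j+1)-\Psi_e(j)=\psi_e(j)$. This function is convex, and it strictly decreases as its argument moves toward $0$. Over integer flows $g$ on the light edges, solve

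$$\min\sum_e\Psi_e(g_e)\quad\text{s.t.}\quad-\ell_e\le g_e\le N^4,\qquad\|KAg-Kr/\eta\|_\infty\le N. \tag{5}$$

This problem is feasible. Indeed, cancelling cycles in $x^\circ-x$ gives $f\ge-x$ with $Af=r$ and $\|f\|_\infty\le\delta/2$. Rounding $f/\eta$ toward zero on the light edges gives a solution of the constraints. The integers $\psi_e(j)/\sigma$ have magnitude $N^{O(1)}$, so Fact 3.2 applies to the contracted graph.

An optimal $g$ is acyclic in the contracted graph, because cancelling one unit along a cycle lowers the cost. By (3),

$$\|g\|_\infty\le\tfrac12(N^4+N^2)\le N^4-1. \tag{6}$$

Moreover, $g$ has minimum cost among the flows with the same value of $KAg$. So its residual graph has no negative cycle. A shortest path computation yields potentials $z$ on the clusters such that, for every light edge $e=(u,v)$,

$$z_u-z_v\le\psi_e(g_e),\qquad\text{and}\qquad z_u-z_v\ge\psi_e(g_e-1)\ \text{ if }g_e>-\ell_e. \tag{7}$$

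Compute a rational $\bar x$ that satisfies property 1.

For a light edge put $\hat x_e=x_e+\eta g_e$. The first inequality in (7) gives

$$\bar x_e\le e^{2\sigma}(\hat x_e+\eta/2)\le\hat x_e+\eta/2+6\sigma\Lambda\le\hat x_e+\eta.$$

If $g_e>-\ell_e$, the second inequality gives $\bar x_e\ge e^{-2\sigma}(\hat x_e-\eta/2)\ge\hat x_e-\eta$. Otherwise (6) forces $g_e=-\lfloor x_e/\eta\rfloor$, and then $\hat x_e-\eta<0<\bar x_e$. In both cases $|\bar x_e-\hat x_e|\le\eta$.

Together with (6), this proves property 2. For property 3,

$$\|K(b-A\bar x)\|_1\le\|Kr-\eta KAg\|_1+2n\eta\le(N^2+2N)\eta\le2\delta/N^2.\qquad∎$$

*Proof of Lemma 5.2.* Take $z$ and $\bar x$ from Lemma 5.3, and let $\bar r=b-A\bar x$. Then $\|\bar r\|_1\le(2N+1)\delta$. Obtain $r^\circ$ from $\bar r$ by subtracting the total of each cluster at one of its vertices. We have

$$\|\bar r-r^\circ\|_1\le2\delta/N^2,\qquad\|r^\circ\|_1\le4N\delta,\qquad Kr^\circ=0.$$

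Routing along spanning trees of the clusters gives $r^\circ=Af$, where $f$ is supported on heavy edges and $\|f\|_\infty\le2N\delta$.

Let $W=\mathrm{Diag}(\bar x_e/c_e)$, taken over all edges. Solve $AWA^\top p=r^\circ$ and put $\pi=A^\top p$. By Fact 3.1,

$$\|\pi\|_\infty\le\frac{2N^3\delta}{\Lambda}\le1,\qquad\sum_e\frac{\bar x_e}{c_e}\pi_e^2\le\frac{4N^4\delta^2}{\Lambda}=\frac{4\delta}{N^2}.$$

We have $c_e\ge1$, and $|e^a-1-a|\le a^2$ for $|a|\le1$. Therefore

$$\|\bar x[p]-\bar x-W\pi\|_1\le4\delta/N^2.$$

Since $AW\pi=r^\circ$, the residual of $\bar x[p]$ is at most $\|\bar r-r^\circ\|_1+8\delta/N^2\le10\delta/N^2$.

Finally, $x[z+p]$ equals $\bar x[p]$ on heavy edges. On a light edge the two differ by at most $(e^\sigma-1)\cdot6\Lambda\le\eta$. So $x[z+p]$ has residual at most $10\delta/N^2+2N\eta\le12\delta/N^2$, and we output $z+p$. ∎

## 6. Evaluating Circuits

### 6.1. The Network of a Circuit

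Fix a layered circuit with $S$ gates and depth $d\le S$. Write $\mathrm{val}(v)\in\{0,1\}$ for the value of a node. By adding $O(d)$ gates, we may assume that $d$ is odd and that the last layer contains an OR gate $v^\star$ with two inputs. One input, $u^\star$, carries the output of the original circuit, and the other is always true.

The vertices of the network are the gates and four *terminals* $\mathsf T,\mathsf F,\mathsf{src},\mathsf{snk}$. The edges are as follows.

- An OR gate $v$ has an *input edge* $(u,v)$ for each node $u$ that it reads, and a *bias edge* $(v,\mathsf{snk})$.
- An AND gate $v$ has an input edge $(v,u)$ for each node $u$ that it reads, and a bias edge $(\mathsf{src},v)$.

Thus the bias edge is the only edge leaving an OR gate, and the only edge entering an AND gate. Input edges have length $1$. The bias edges of layer $j$ have a length $c_j$ to be chosen. Let $e^\star=(u^\star,v^\star)$.

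Fix numbers $w,H>0$ and currents $I_1,\dots,I_d>0$ with $I_{j+1}\le e^{-10}I_j$. The *ideal potential* of a node $v$ in layer $j$ is

$$\hat y_v=H\,\mathrm{val}(v)+\sum_{i=1}^j(-1)^i\ln\frac{I_i}{w}. \tag{8}$$

In particular $\hat y_{\mathsf F}=0$ and $\hat y_{\mathsf T}=H$. Once $\hat y_{\mathsf{src}}$ and $\hat y_{\mathsf{snk}}$ are chosen, the *ideal currents* are $\hat x_e=w\exp((\hat y_u-\hat y_v)/c_e)$ for $e=(u,v)$.

If a gate $v$ in layer $j$ reads $u$, then by (8) the edge between them has ideal current

$$I_j\exp\big(-H\,|\mathrm{val}(u)-\mathrm{val}(v)|\big).$$

Every gate agrees with at least one of its inputs. So the largest ideal current on its input edges is exactly $I_j$. Also, $\hat x_{e^\star}=I_d$ if the circuit outputs true, and $\hat x_{e^\star}=I_de^{-H}$ otherwise.

**Lemma 6.1 (Signal Propagation).** *Suppose that every bias edge of layer $j$ has $\hat x_e\in[I_j/2,2I_j]$. Let*

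$$x_e=\omega_e\,\hat x_e\exp\left(\frac{z_u-z_v}{c_e}\right),\qquad\omega_e\in[\tfrac12,2],$$

*where $|z_v|\le1$ at the terminals. Suppose that the net outflow of $x$ at every gate of layer $j$ is at most $I_j/100$ in absolute value. Then $|\ln(x_{e^\star}/\hat x_{e^\star})|\le8d$.*

*Proof.* Let $j(v)$ be the layer of $v$, with $j(v)=0$ for all terminals. It suffices to show that $|z_v|\le1+4j(v)$ for all $v$, since then $|z_{u^\star}-z_{v^\star}|\le8d-2$.

Suppose not, and let $v$ maximize $|z_v|-4j(v)$. Then $v$ is a gate, say in layer $j$, and every vertex $u$ satisfies

$$\mathrm{sign}(z_v)\,(z_v-z_u)\ge4\,(j-j(u)). \tag{9}$$

Reversing all edges and negating $z$ exchanges the two types of gate, so we may assume that $v$ is an OR gate.

Suppose $z_v>0$. By (9), its bias edge carries at least $I_j/4$. Each of its input edges carries at most $2e^{-4}I_j$. Each edge from a gate that reads $v$ carries at most $2e^4I_{j+1}$. So the inflow is at most $4(e^{-4}+e^{-6})I_j<I_j/10$.

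Suppose $z_v<0$. By (9), its bias edge carries at most $4I_j$, while one input edge carries at least $e^4I_j/2>27I_j$.

Both cases contradict the bound on the net outflow. ∎

### 6.2. Shortest Paths

*Proof of Theorem 1.2.* Put

$$\mu=\lceil3\ln S\rceil+15,\qquad t=\mu+10d+10,\qquad R=2t^2.$$

Then $t\le36S$, and so $8St^2\le e^\mu$.

Add the path $\mathsf{src}\to\mathsf T\to\mathsf F\to\mathsf{snk}$, with lengths $R,2,R$. Let $b$ send one unit from $\mathsf{src}$ to $\mathsf{snk}$. The graph is acyclic, because every edge between two gates goes from an AND gate to an OR gate. Choose

$$w=e^{-t},\qquad H=2t,\qquad I_j=e^{-\mu-10j},\qquad\hat y_{\mathsf{src}}=(R+2)t,\qquad\hat y_{\mathsf{snk}}=-Rt.$$

The ideal current on the added path is $1$.

Let $\lambda_j=\ln(I_j/w)=10(d-j+1)$, and set $c_j=\lceil Rt/\lambda_j\rceil\ge R$. The ideal drop along a bias edge of layer $j$ is within $10d^2+2t$ of $Rt$. It is therefore within $10d^2+3t\le t^2$ of $\lambda_jc_j$. Hence $|\ln(\hat x_e/I_j)|\le\frac12$, as Lemma 6.1 requires.

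Next we check the terminals. The edges outside the added path carry total ideal current at most $4SI_1$, and $n\le3S+3$. So

$$\|A\hat x-b_t\|_1\le8SI_1+(2n+2)e^{-t}\le Se^{-\mu}.$$

By Lemma 4.1 we can write $x(t)=\hat x[z]$ with $z_{\mathsf F}=0$. By Lemma 4.2, the currents $x_e(t)$ on the added path are within $Se^{-\mu}$ of $1$. On these edges $z_u-z_v=c_e\ln x_e(t)$. Thus every terminal has $|z_v|\le2(R+2)Se^{-\mu}\le1$.

A gate has degree at most $5$. Its net outflow is therefore at most $5e^{-t}\le I_d/100$ in absolute value, and Lemma 6.1 applies with $\omega_e=1$.

We have $I_d=e^{10-t}$ and $8d\le0.8t-20$. So $x_{e^\star}(t)\ge e^{-1.8t}$ if the circuit outputs true, and $x_{e^\star}(t)\le e^{-2.2t}$ otherwise. The theorem holds with $k=3t$. All parameters of the instance are polynomially bounded integers, and the construction needs only logarithmic space. ∎

**Remark 6.2.** Subdividing an edge of length $c_e$ into $c_e$ unit edges does not change the trajectory from $s=\mathbf 1$. So the same conclusion holds for graphs with unit lengths and $S^{O(1)}$ edges.

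### 6.3. Zero-One Matrices

*Proof of Theorem 1.3(2).* Put

$$\mu=\lceil7\log_2S\rceil+50,\qquad h=\mu+15d,\qquad R=h^3,\qquad\rho=SR\,2^{-\mu}.$$

Then $h\le66S$, and so $12R\rho\le1$.

**The reference block.** Let $Q=2R+3$. Consider the $Q\times Q$ matrix with ones in the positions $j\le i+1$ and zeros elsewhere. Hessenberg matrices of this kind are standard test cases for scaling algorithms [PL82]. Summing geometric series shows that the factors

$$\alpha_i=2^{-\min(i,Q-1)},\qquad\beta_j=2^{\max(j,2)-2}$$

make it doubly stochastic. For $2\le i\le Q-1$, the scaled entries at $(i,i)$ and $(i,i+1)$ are $\frac14$ and $\frac12$.

Identify the terminals with the indices

$$\mathsf{snk}=2,\qquad\mathsf T=R+2-3h,\qquad\mathsf F=R+2,\qquad\mathsf{src}=2R+2.$$

Multiply $\alpha$ by $2^{R+2}$, divide $\beta$ by the same number, and put $\hat y_i=\ln\alpha_i$. Then $\hat y_{\mathsf F}=0$, $\hat y_{\mathsf T}=3h\ln2$, $\hat y_{\mathsf{snk}}=R\ln2$ and $\hat y_{\mathsf{src}}=-R\ln2$.

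**The matrix.** In Section 6.1 choose

$$w=1,\qquad H=3h\ln2,\qquad\lambda_j=\mu+15j,\qquad I_j=2^{-\lambda_j},\qquad c_j=\lceil R/\lambda_j\rceil\ge h^2.$$

Measured in units of $\ln2$, the ideal drop along a bias edge of layer $j$ is within $(d+3)h$ of $-R$. It is therefore within $(d+4)h\le h^2$ of $-\lambda_jc_j$. So the ideal current of that edge lies in $[I_j/2,2I_j]$.

Replace every bias edge of layer $j$ by a directed path of $c_j$ edges, and extend $\hat y$ linearly along it. The matrix $B$ is indexed by the indices of the reference block, the gates, and the inner vertices of these paths. It has the ones of the reference block, ones on the whole diagonal, and a one at $(u,v)$ for every edge $(u,v)$ of the subdivided network.

The directed graph of $B$ is strongly connected and has all loops. So every nonzero entry lies on a positive diagonal, that is, on a permutation contained in the support. By [SK67], $B$ has a doubly stochastic scaling $X$.

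**The terminals.** Let $\hat X$ be the scaling of $B$ that uses the above factors on the reference block, and the factors $e^{\hat y_v}$ and $e^{-\hat y_v}$ in every other row and column $v$. It is the sum of a doubly stochastic matrix and at most $2SR$ further entries, each at most $2I_1$. Lemma 4.2, applied to the bipartite graph of $B$, gives

$$|X_{uv}-\hat X_{uv}|\le4SRI_1\le\rho\qquad\text{for all }u,v. \tag{10}$$

Let $y_v$ be the logarithm of the factor of row $v$ in $X$, normalized by $y_{\mathsf F}=0$. Put $z=y-\hat y$. Whenever $B_{uv}=1$ we have

$$X_{uv}=X_{vv}\,e^{y_u-y_v}. \tag{11}$$

Applying (10) and (11) to the positions $(i,i+1)$ gives $|z_i-z_{i+1}|\le12\rho$ for $2\le i\le Q-2$. Every terminal is within $R$ indices of $\mathsf F$, so $|z_v|\le12R\rho\le1$ at the terminals.

**The gates.** Row $v$ and column $v$ of $X$ have equal sums, so the off-diagonal entries form a circulation. In particular, the net outflow at every gate is zero, and the entries along each bias path have a common value $x_e$.

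Every input edge $e=(u,v)$ ends at a gate. By (10) and (11), $x_e=X_{uv}$ has the form required in Lemma 6.1, with $\omega_e=X_{vv}\in[1-\rho,1]$.

For a bias path, take the geometric mean of (11) along the path. This again gives the required form, where $\omega_e$ is the geometric mean of $c_j\ge h^2$ diagonal entries. At most one of them belongs to the reference block, and that one is at least $\frac16$. The others are at least $1-\rho\ge\frac{11}{12}$. So $\omega_e\in[\frac12,1]$.

By Lemma 6.1, $X_{e^\star}$ is within a factor $e^{8d}\le2^{12d}\le2^{h-50}$ of its ideal value. That value is $2^{-h}$ if the circuit outputs true, and $2^{-4h}$ otherwise. The theorem holds with $k=2h$, and the construction again needs only logarithmic space. ∎

*Proof of Corollary 1.4.* Part 1 follows from the depth bounds. Using a deterministic polynomial-time matching algorithm in Fact 3.2 solves both tasks in polynomial time.

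An estimate of $x_{e^\star}(t)$ to within $2^{-k}$ separates the two cases of Theorem 1.2. By Lemma 4.2, a scaling with error at most $2^{-k}$ is entrywise within $2^{-k}$ of $X$, so it separates the two cases of Theorem 1.3(2). This proves P-hardness. To obtain $k\le M^\gamma$, add unused gates to the first layer until $S$ exceeds both $d^{2/\gamma}$ and a constant depending on $\gamma$. This suffices because $M\ge S$ and $k=O(d+\log S)$.

For part 3, fix a Boolean circuit and put it in layered form. In both constructions, the input bits only choose between $\mathsf T$ and $\mathsf F$ as the tail of each input edge of the first layer. So every bit of the instance is a constant, an input bit or the negation of one. Apply the assumed circuit to this instance, and compare the resulting entry with $\frac52\cdot2^{-k}$. The comparison has depth $O(\log S)$. ∎

## References

- [ALOW17] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS 2017.
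- [BBKKM19] R. Becker, V. Bonifaci, A. Karrenbauer, P. Kolev, K. Mehlhorn. Two results on slime mold computations. *Theoretical Computer Science* 773, 2019. arXiv:1707.06631.
- [Bon16] V. Bonifaci. On the convergence time of a natural dynamics for linear programming. arXiv:1611.06729.
- [CMTV17] M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017.
- [Coo85] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64, 1985.
- [GHR95] R. Greenlaw, H. J. Hoover, W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.
- [GSS82] L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21, 1982.
- [HKP84] H. J. Hoover, M. M. Klawe, N. J. Pippenger. Bounding fan-out in logical networks. *Journal of the ACM* 31, 1984.
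- [HS90] D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37, 1990.
- [IJNT11] K. Ito, A. Johansson, T. Nakagaki, A. Tero. Convergence properties for the Physarum solver. arXiv:1101.5249.
- [JZ12] A. Johannson, J. Zou. A slime mold solver for linear programming problems. CiE 2012.
- [KK96] B. Kalantari, L. Khachiyan. On the complexity of nonnegative-matrix scaling. *Linear Algebra and its Applications* 240, 1996.
- [KUW86] R. M. Karp, E. Upfal, A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica* 6, 1986.
- [LSW00] N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20, 2000.
- [Min60] G. J. Minty. Monotone networks. *Proceedings of the Royal Society A* 257, 1960.
- [MVV87] K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
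- [NYT00] T. Nakagaki, H. Yamada, Á. Tóth. Maze-solving by an amoeboid organism. *Nature* 407, 2000.
- [PL82] B. N. Parlett, T. L. Landis. Methods for scaling to doubly stochastic form. *Linear Algebra and its Applications* 48, 1982.
- [SK67] R. Sinkhorn, P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics* 21, 1967.
- [SS91] M. Serna, P. Spirakis. Tight RNC approximations to max flow. STACS 1991.
- [SV16] D. Straszak, N. K. Vishnoi. On a natural dynamics for linear programming. ITCS 2016. arXiv:1511.07020.
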